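# The Achievable DC Gains of Negative Imaginary Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that makes a closed loop negative imaginary is only as robust as the closed-loop DC gain allows. We describe the DC gains of the internally stable negative imaginary closed loops that linear controllers of unrestricted order can produce. The plant is any linear plant with no feedthrough to its controlled output. If such closed loops exist, their DC gains form, up to relative boundary points, a translate of the cone of positive semidefinite matrices supported on a subspace. No assumption on ranks, relative degrees or zeros is needed. The vertex of the cone is a least DC gain in all directions at once, and the excess over it obeys an exact integral law. Under the usual Riccati assumptions, and with no imaginary-axis zeros, we express the vertex through the two Riccati solutions and realize every larger gain with a controller of the plant's order.

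## I. Introduction

Negative imaginary (NI) systems model structures with collocated force inputs and position outputs [2], [4]. Let $G$ be stable, strictly proper and NI, and let $\Delta$ be strictly negative imaginary (SNI) with $\Delta(\infty)\ge0$. Their positive feedback loop is stable exactly when $\lambda_{\max}(G(0)\Delta(0))<1$ [2]. The NI property is also necessary for robustness against such uncertainty [3]. A robust design therefore has two tasks: make the closed loop NI, and make its DC gain small.

For state feedback, the first task has been treated by matrix inequalities [4] and by Riccati equations [5], [6]. The basic Riccati design leaves a pole at the origin, which is then moved by a perturbation. For weakly minimum phase plants of relative degree at most two, Shi, Petersen and Vladimirov [7] give conditions under which a prescribed DC gain bound can also be met.

For output feedback, sufficient conditions appear in [8], [9]. Dannatt and Petersen [1] build a controller from Riccati solutions $P$ and $Z$ with $\rho(ZP)<1$, and give a converse for minimal SNI closed loops. They remark that the design is robust if the DC gain condition holds. Their construction does not control that gain, and the closed loop in their example is $1/s$. This raises the question answered here: *which matrices are DC gains of internally stable NI closed loops?*

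These matrices form a convex set, and with several channels one would expect a trade-off between directions. We show that there is none. Whenever the set is nonempty, it has a lower bound $X_*$ that is approached in all directions simultaneously. One sequence of controllers is then asymptotically optimal for every SNI uncertainty with $\Delta(\infty)\ge0$. The result covers non-square and singular plants, relative degree two, and imaginary-axis zeros. It fails for static controllers. For the plants of [1] without imaginary-axis zeros, we obtain
$$X_*=C_1ZC_1^T+(\Pi-ZC_1^T)^TP(I-ZP)^{-1}(\Pi-ZC_1^T),$$
where $\Pi$ solves the steady-state regulator equations.

The closest phenomenon we know is Arov's maximal jump of spectral functions in matrix extension problems [10], [11]. Our setting differs in that stability is strict, the frequency inequality is not, and both actuation and measurement may be degenerate. The proof combines facial reduction [12], used for $H_\infty$ control in [13], with Hardy space duality in the tradition of Sarason [14]. The Gram matrix behind the explicit formula is a Pick matrix of bitangential interpolation [15]. The controller construction adapts those of [1], [16].

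All proofs are collected in the appendix.

## II. Notation

For a rational matrix $f$, $f^*$ is the rational matrix that equals its conjugate transpose on the imaginary axis. *Stable* means proper with all poles in $\operatorname{Re}s<0$. The spectral radius is $\rho(\cdot)$. For a subspace $\mathcal V\subset\mathbb R^m$,
$$\mathbb S_+(\mathcal V)=\{S=S^T\ge0:\operatorname{im}S\subset\mathcal V\},\qquad \mathbb S_{++}(\mathcal V)=\{S=S^T\ge0:\operatorname{im}S=\mathcal V\}.$$

## III. Preliminaries

Consider the real plant
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,\qquad y=C_2x+D_{21}w,\tag{1}$$
with $x\in\mathbb R^n$, $w,z\in\mathbb R^m$ and uncertainty $w=\Delta(s)z$. Our only standing assumption is necessary for stabilization.

**A1.** $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.

Controllers have the form
$$\dot x_k=A_kx_k+B_ky,\qquad u=C_kx_k+D_ky,\tag{2}$$
with any finite order. Fix one of two classes: all such controllers, or those with $D_k=0$, as in [1]. A controller is *stabilizing* if the state matrix of (1), (2) is Hurwitz. The closed-loop transfer matrix from $w$ to $z$ is denoted by $G$.

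**Definition III.1** [Negative Imaginary] [2]. For a stable square $G$, put
$$\Phi_G(\omega)=\frac j\omega\big(G(j\omega)-G(j\omega)^*\big).$$
Then $G$ is NI if $\Phi_G(\omega)\ge0$ for all real $\omega\ne0$, and SNI if this inequality is strict.

**Definition III.2** [Achievable DC Gains]. An *NI-rendering controller* is a stabilizing controller in the chosen class for which $G$ is NI. The set of the resulting matrices $G(0)$ is $\mathcal D$.

We use four known results.

**Lemma III.1** [Youla Parametrization] [17, Ch. 12]. There are stable real-rational $T_1,T_2,T_3$, with $T_1,T_2$ strictly proper, such that the closed loops of the stabilizing controllers are exactly $T_1+T_2QT_3$, with $Q$ stable and real-rational. For the class $D_k=0$, a factor $1/(s+1)$ is included in $T_2$.

**Lemma III.2** [DC Gain Condition] [2, Lemma 2, Theorem 5]. Let $G$ be stable, strictly proper and NI, and let $\Delta$ be SNI with $\Delta(\infty)\ge0$. Then $\Delta(0)>0$, and the positive feedback loop is internally stable if and only if $\lambda_{\max}(G(0)\Delta(0))<1$.

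**Lemma III.3** [Converse NI Theorem] [3, Theorem 8]. A stable $G$ forms a stable positive feedback loop with every SNI $\Delta$ satisfying $\Delta(\infty)\ge0$ and $\Delta(0)\le I$ if and only if $G$ is NI and $G(0)<I$.

**Lemma III.4** [Kramers–Kronig Relation]. If $G$ is stable, strictly proper and NI, then $\Phi_G$ extends continuously to $\omega=0$, and
$$G(0)=\frac1{2\pi}\int_{-\infty}^\infty\Phi_G(\omega)\,d\omega\ge0.$$

## IV. Achievable DC gains

**Theorem IV.1.** Suppose that (1) satisfies A1 and that $\mathcal D\neq\emptyset$. There are a real symmetric $X_*\ge0$, a subspace $\mathcal V\subset\mathbb R^m$ and an $m\times m$ rational matrix $H$ with the following properties. Here $H$ may have complex coefficients and imaginary-axis poles.

(a) $X_*+\mathbb S_{++}(\mathcal V)\ \subset\ \mathcal D\ \subset\ X_*+\mathbb S_+(\mathcal V)$.

(b) Every NI-rendering controller satisfies
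$$G(0)=X_*+\frac1{2\pi}\int_{-\infty}^\infty H(j\omega)^*\,\Phi_G(\omega)\,H(j\omega)\,d\omega.\tag{3}$$

(c) If some stabilizing controller makes $G$ SNI, then the DC gains produced by such controllers are exactly $X_*+\mathbb S_{++}(\mathcal V)$.

(d) $\mathcal V\subset\operatorname{im}T_2(0)\cap\operatorname{im}T_3(0)^T$, with equality if some NI-rendering controller gives $\Phi_G(0)>0$.

**Corollary IV.2.** Suppose that (1) satisfies A1.

(a) If $\mathcal D\ne\emptyset$, there is a sequence of NI-rendering controllers such that, for every SNI $\Delta$ with $\Delta(\infty)\ge0$, the following are equivalent:

1. Some NI-rendering controller stabilizes the plant with uncertainty $\Delta$.
2. $\lambda_{\max}(X_*\Delta(0))<1$.
3. All but finitely many members of the sequence stabilize the plant with uncertainty $\Delta$.

(b) Let $\Delta_0>0$. Some stabilizing controller remains stabilizing for every SNI $\Delta$ with $\Delta(\infty)\ge0$ and $\Delta(0)\le\Delta_0$ if and only if $\mathcal D\ne\emptyset$ and $X_*<\Delta_0^{-1}$.

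*Remark.* The matrix $\Phi_G$ measures dissipation. By (3), the total dissipation, with a weight independent of the controller, equals $G(0)-X_*$. A design can approach the best robustness margin only by giving up this weighted dissipation.

## V. The least DC gain from the Riccati solutions

In this section $D_k=0$, and we add the remaining assumptions of [1].

**A2.** $C_1B_2$ is non-singular.

**A3.** $D_{21}$ is non-singular.

**A4.** $R=C_1B_1+B_1^TC_1^T>0$.

Define
$$\begin{aligned}
B_0&=B_2(C_1B_2)^{-1},& A_f&=A-B_0C_1A,& R_1&=B_0RB_0^T-B_0B_1^T-B_1B_0^T,\\
C_0&=D_{21}^{-1}C_2,& A_w&=A-B_1C_0,& R_2&=C_0^TRC_0-C_0^TC_1A-A^TC_1^TC_0 .
\end{aligned}$$
Since $C_1A_f=0$, the subspace $\ker C_1$ is invariant under $A_f$. The last assumption excludes imaginary-axis invariant zeros from $u$ to $z$ and from $w$ to $y$.

**A5.** Neither $A_f|_{\ker C_1}$ nor $A_w$ has an imaginary-axis eigenvalue.

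Let the rows of $N$ be a basis of the anti-stable left invariant subspace of $A_f$. Let the columns of $M$ be a basis of the anti-stable invariant subspace of $A_w$. Write $NA_f=\Lambda N$ and $A_wM=M\Omega$, and solve
$$\Lambda S_1+S_1\Lambda^T=NR_1N^T,\qquad \Omega^TS_2+S_2\Omega=M^TR_2M.\tag{4}$$
When $S_1,S_2>0$, put
$$P=N^TS_1^{-1}N,\qquad Z=MS_2^{-1}M^T.$$
An empty block counts as positive definite and gives $P=0$ or $Z=0$. In Schur coordinates $S_1$ is the matrix $T-S$ of [1], so $P$ is the state feedback Riccati solution used there, and $Z$ is its dual.

Finally, let $\Pi\in\mathbb R^{n\times m}$ be the solution, unique by A5, of
$$C_1\Pi=0,\qquad A_f\Pi=-(I-B_0C_1)B_1.\tag{5}$$
Thus $\Pi w$ is the equilibrium state that holds $z=0$ against a constant $w$.

**Theorem V.1.** Suppose that A1–A5 hold and $D_k=0$. Then $\mathcal D\ne\emptyset$ if and only if $S_1>0$, $S_2>0$ and $\rho(ZP)<1$. In that case $\mathcal D=\{X=X^T:X>X_*\}$, where
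$$X_*=C_1ZC_1^T+(\Pi-ZC_1^T)^TP(I-ZP)^{-1}(\Pi-ZC_1^T).\tag{6}$$
For each $X>X_*$, the controller (18) in the appendix has order $n$, is stabilizing, and makes $G$ SNI with $G(0)=X$.

*Remark.* By (6), the rank of $X_*$ is at most the total number of right half plane zeros in the two channels. If there are none, then $X_*=0$.

## VI. Illustrative examples

**A finite margin.** Take $D_{21}=1$ and
$$A=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}-2\\3\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad C_1=\begin{bmatrix}0&1\end{bmatrix},\quad C_2=\begin{bmatrix}-4&-2\end{bmatrix}.$$
Then $\Lambda=1$, $N=[1\ \ 1]$, $\Omega=2$, $M=[-1\ \ 3]^T$ and $\Pi=[2\ \ 0]^T$. Equations (4) give $S_1=2$ and $S_2=6$, so $\rho(ZP)=1/3$ and $X_*=9/4$. With the weight (16), every strictly proper NI-rendering controller satisfies
$$G(0)=\frac94+\frac1{2\pi}\int_{-\infty}^\infty\frac{(8-\omega^2)^2}{16(1+\omega^2)(4+\omega^2)}\,\Phi_G(\omega)\,d\omega .$$
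Robust stabilization as in Corollary IV.2(b) is possible exactly when $\Delta_0<4/9$.

**Static controllers do have a trade-off.** Let $y=w$, and take a stable realization of
$$z=\frac{w+u}{s+1}+\frac{2s}{(s+1)^2}Ju,\qquad J=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$
The law $u=D_ky$ gives $G(0)=I+D_k$. This $G$ is NI exactly when $D_k=\begin{bmatrix}a&b\\b&d\end{bmatrix}$ and
$$\begin{bmatrix}1+a-2b\operatorname{Re}\zeta&b-d\zeta\\ b-d\bar\zeta&1+d\end{bmatrix}\ge0\quad\text{for all }|\zeta|=1 .$$
The resulting set of DC gains is closed and contains $\operatorname{diag}(0,1)$ and $I/2$. A least element would have $a=-1$, which forces $b=d=0$. But $\operatorname{diag}(0,1)\not\le I/2$, so there is none. The dynamic controller $-I+2sJ/(s+1)$ gives $G=0$.

**A5 cannot be dropped.** The example of [1] has a zero at the origin, and $P=Z=0$ satisfy the conditions given there. Its first state equation is $\dot z=-z+w+u$, and the sum of its three states has derivative $4w+3u$. Every stabilizing controller therefore gives $G(0)=-1/3$, and $\mathcal D=\emptyset$ by Lemma III.4. This does not conflict with [1], whose definition of NI permits a pole at the origin.

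## VII. Conclusions

Whenever the plant (1) admits an internally stable NI closed loop, one matrix $X_*$ determines its best robustness against SNI uncertainty with $\Delta(\infty)\ge0$. Under A1–A5, with strictly proper controllers, this matrix is computed from the Riccati solutions already used for synthesis. For degenerate plants we have not determined which relative boundary points of the cone are attained, or what controller order is needed.

## VIII. Appendix: Proofs

### A. Transfer to the unit circle

In Subsections A–E, functions are written in the variable $\zeta=(1-s)/(1+s)$. The DC gain is now $G(1)$, and strict properness means $G(-1)=0$.

Let $\mathbb T$ be the unit circle, and let $\int f$ be the mean of $f$ over $\mathbb T$. Inequalities and boundedness refer to $\mathbb T$, away from poles. Let $\mathcal R$ be the ring of complex rational functions with no pole on $\mathbb T$. Its subring $\mathcal S$ of functions with no pole in the closed disc is a principal ideal domain. Put
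$$\kappa=\frac{2\zeta}{\zeta^2-1},\qquad c_\tau=\frac{\zeta+\tau}{\zeta-\tau}\quad(\tau\in\mathbb T),\qquad \Psi_G=\kappa G+(\kappa G)^* .$$
Then $\kappa^*=-\kappa$, $c_\tau^*=-c_\tau$ and $\Psi_G=\frac12(1+\omega^2)\Phi_G$. Means weighted by $\Psi_G$ equal integrals weighted by $\Phi_G\,d\omega/2\pi$.

We use the following classical facts, in which $\mathcal H_p$ denotes a Hardy space.

- **F1** [18]. A matrix $\Psi\ge0$ over $\mathcal R$ of normal rank $r$ equals $W^*W$, where $W$ is over $\mathcal S$ and has $r$ rows. If $\Psi>0$ on $\mathbb T$, one may take $W^{-1}$ over $\mathcal S$.
- **F2** (F. and M. Riesz; Smirnov) [19]. A complex measure annihilating $\zeta^k$ for all $k\ge0$ is absolutely continuous, with density in $\zeta\mathcal H_1$. If $f\in L_1$ and $\varphi f\in\zeta\mathcal H_1$ for a polynomial $\varphi$ with all its zeros on $\mathbb T$, then $f\in\zeta\mathcal H_1$.
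- **F3** [20, Lecture VI]. A closed subspace of $L_2(\mathbb T;\mathbb C^r)$ invariant under multiplication by $\zeta$ has the form $\Theta\mathcal H_2\oplus\Theta_\infty L_2$. Almost everywhere, $\Theta^*\Theta=I$, $\Theta_\infty$ is an orthogonal projection, and $\Theta_\infty\Theta=0$.
- **F4** (Kronecker). A Hankel operator with symbol over $\mathcal R$ has finite rank, and its range consists of rational functions.

*Proof of Lemma III.4.* We allow complex coefficients. If $G(1)\ne G(1)^*$, then $\Psi_G$ has a simple pole at $1$ and cannot be semidefinite on both sides of it. So $G(1)$ is Hermitian. Write $\kappa G=\frac12c_1G(1)+G_1$ with $G_1$ over $\mathcal S$. Then $\Psi_G=G_1+G_1^*$. Evaluation at $\zeta=0$ gives $G_1(0)=\frac12G(1)$, so $\int\Psi_G=G(1)$. ∎

We work with the convex set of complex closed loops
$$\mathcal G=\{G=T_1+T_2QT_3:\ Q\text{ over }\mathcal S,\ \Psi_G\ge0\},$$
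and return to real coefficients in Subsection E.

### B. Removing the degeneracy

**Lemma VIII.1** [Dominant Closed Loop]. There is $G_0\in\mathcal G$ such that each $G\in\mathcal G$ satisfies $\Psi_G\le c\,\Psi_{G_0}$ for some constant $c$.

*Proof.* Let $r$ be the largest normal rank of $\Psi_G$ on $\mathcal G$. The case $r=0$ is trivial. Otherwise, let $e_r(\Psi)\in\mathcal R$ be the $r$th elementary symmetric function of the eigenvalues of $\Psi$. Among closed loops of rank $r$, choose $G_0$ so that $e_r(\Psi_{G_0})$ has the fewest zeros on $\mathbb T$, counted with multiplicity.

For $G\in\mathcal G$, put $\Psi'=(\Psi_{G_0}+\Psi_G)/2\ge\Psi_{G_0}/2$. Then $e_r(\Psi')\ge2^{-r}e_r(\Psi_{G_0})$. By minimality, these two functions have the same zeros on $\mathbb T$ with the same orders, so their ratio is bounded.

Off a finite set, $\Psi'$ and $\Psi_{G_0}$ have the same $r$-dimensional range. On that range, the eigenvalues of $\Psi_{G_0}^{-1}\Psi'$ are at least $1/2$ and have bounded product. Hence they are bounded. ∎

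If $r=0$, then $\mathcal D=\{0\}$ by Lemma III.4, and Theorem IV.1 holds with $X_*=0$, $\mathcal V=\{0\}$ and $H=0$. Assume $r\ge1$ from now on, and write $\Psi_{G_0}=W^*W$ by F1. For an $r\times r$ rational $\Gamma$, put $E_\Gamma=\kappa^{-1}W^*\Gamma W$. Then
$$\Psi_{G_0+E_\Gamma}=W^*(I+\Gamma+\Gamma^*)W.\tag{7}$$
Define the finitely generated $\mathcal S$-modules of rational columns and rows
$$\mathcal L=\{a:W^*a=\kappa T_2q\text{ for some }q\text{ over }\mathcal S\},\qquad \mathcal L'=\{b:bW=qT_3\text{ for some }q\text{ over }\mathcal S\}.$$
Let $\mathcal N$ be the span of the products $ab$ with $a\in\mathcal L$ and $b\in\mathcal L'$.

**Lemma VIII.2** [Reduction]. We have
$$\mathcal G=\{G_0+E_\Gamma:\ \Gamma\in\mathcal N,\ I+\Gamma+\Gamma^*\ge0\}.$$
If $\Gamma\in\mathcal N$ and $\Gamma+\Gamma^*$ is bounded below, then $\Gamma+\Gamma^*$ is bounded.

*Proof.* The inclusion $\supset$ follows from the definitions and (7). The last assertion follows by applying Lemma VIII.1 to $G_0+tE_\Gamma$ for small $t>0$.

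Conversely, let $G_1\in\mathcal G$. By Lemma VIII.1, $E=t(G_1-G_0)$ satisfies $G_0\pm E\in\mathcal G$ for small $t>0$. The matrix $sG_0$ is over $\mathcal S$. Its Hermitian part is nonnegative on $\mathbb T$, and hence in the disc. So $(I+sG_0)^{-1}$ is over $\mathcal S$. Since $sT_2$ is also over $\mathcal S$, the matrix
$$G'=G_0-E(I+sG_0)^{-1}sE$$
has the form $T_1+T_2QT_3$.

At a point of $\mathbb T$, take $a\in\mathbb C^m$ and put $b=-(I+sG_0)^{-1}sEa$. Expansion gives
$$a^*sG'a=|b|^2+\tfrac12\sum_\pm(a\pm b)^*s(G_0\pm E)(a\pm b).$$
Thus $\operatorname{Re}a^*sG'a\ge|b|^2$, and $G'\in\mathcal G$.

At $\zeta\ne\pm1$, suppose that $Wa=0$. Lemma VIII.1 gives $\Psi_{G'}a=0$, so $b=0$ and $Ea=0$. Also $\Psi_Ea=0$, so $E^*a=0$. Over the field of rational functions, the column and row spaces of $E$ therefore lie in those of $W^*$ and $W$, respectively.

Choose basis matrices $T_2'$ and $T_3'$ for the $\mathcal S$-modules generated by the columns of $T_2$ and the rows of $T_3$. Write $E=T_2'Q'T_3'$. The Smith form gives a full-rank factorization $Q'=Q_1Q_2$ over $\mathcal S$. The columns of $T_2'Q_1$ span the column space of $E$, and the rows of $Q_2T_3'$ span its row space. Hence $\kappa E=W^*\Gamma W$ with $\Gamma\in\mathcal N$. ∎

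Applying the Smith–McMillan form over $\mathcal S$ to generators of $\mathcal L$ and $\mathcal L'$ gives bases $\{\alpha_iU_i\}$ and $\{\beta_lV_l^*\}$ with the following properties. The matrices $U=[U_i]$ and $V=[V_l]$ are over $\mathcal R$ and have full column rank at every point of $\mathbb T$. Each $\alpha_i$ and $\beta_l$ is a finite product of integer powers of factors $\zeta-\tau$ with $\tau\in\mathbb T$. Thus
$$\mathcal N=\{U[\alpha_i\beta_lq_{il}]V^*:\ q_{il}\in\mathcal S\}.\tag{8}$$
Put
$$\mathcal X=\{Uq:q\text{ a column over }\mathcal S\},\qquad\mathcal Y=\{Vq^*:q\text{ a row over }\mathcal S\}.$$
Call $\Gamma\in\mathcal N$ *admissible* if $\Gamma+\Gamma^*$ is bounded. Call $\xi\eta^*$ a *regular term* if $\xi\in\mathcal X$, $\eta\in\mathcal Y$ and $\xi\eta^*\in\mathcal N$. A regular term is admissible and has $E_{\xi\eta^*}(1)=0$.

### C. Poles on the circle

Fix $\tau\in\mathbb T$. Let $p_i,p_l'\in\mathbb Z$ be the pole orders of $\alpha_i,\beta_l$ at $\tau$, with zeros counted negatively. Define decreasing chains of subspaces of $\mathbb C^r$ by
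$$\mathcal A_k=\operatorname{span}\{U_i(\tau):p_i\ge k\},\qquad\mathcal B_k=\operatorname{span}\{V_l(\tau):p'_l\ge k\}.$$
Fix a polynomial $\varphi_\tau$ with $\varphi_\tau(\tau)=1$ such that no $\varphi_\tau/(\alpha_i\beta_l)$ has a pole on $\mathbb T\setminus\{\tau\}$.

For $d\in\mathcal A_k\cap\mathcal B_{k'}$, write $d=U(\tau)a=V(\tau)b$, and set $\xi_d=\varphi_\tau Ua$ and $\eta_d=Vb$. These functions depend linearly on $d$, and (8) gives
$$\xi_d(\tau)=\eta_d(\tau)=d,\qquad(\zeta-\tau)^{-k-k'}\xi_d\eta_d^*\in\mathcal N.\tag{9}$$

Put $\mathcal E_{\tau,k}=\mathcal A_k\cap\mathcal B_{1-k}$. Only finitely many of these spaces are nonzero. Below, a vector $d\in\mathcal E_{\tau,k}$ always carries its point $\tau$ with it. Define
$$\Gamma_d=c_\tau\xi_d\eta_d^*,\qquad\chi_d=c_\tau(\xi_d-\eta_d)\in\mathcal R^r.$$
The matrix $\Gamma_d$ is admissible, because
$$\Gamma_d+\Gamma_d^*=\chi_d\eta_d^*+\eta_d\chi_d^*.\tag{10}$$

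**Lemma VIII.3** [Decomposition]. Every admissible $\Gamma$ is a real linear combination of matrices $\Gamma_d$ and regular terms.

*Proof.* We first show that $\mathcal A_k\cap\mathcal B_{2-k}=\{0\}$ for all $k$. For $d$ in this space, (9) shows that $\xi_d\eta_d^*/|\zeta-\tau|^2\in\mathcal N$, since $|\zeta-\tau|^{-2}=-\tau\zeta(\zeta-\tau)^{-2}$ on $\mathbb T$. Adding the adjoint gives
$$\frac{\xi_d\xi_d^*+\eta_d\eta_d^*-(\xi_d-\eta_d)(\xi_d-\eta_d)^*}{|\zeta-\tau|^2}.$$
This is bounded below. It is therefore bounded by Lemma VIII.2, which forces $d=0$.

Two finite chains of subspaces have a common adapted basis. So choose a basis $t_1,\dots,t_r$ such that every $\mathcal A_k$ and every $\mathcal B_k$ is spanned by a subset of it. Put
$$a_i=\sup\{k:t_i\in\mathcal A_k\},\qquad b_i=\sup\{k:t_i\in\mathcal B_k\},$$
allowing the value $-\infty$. We have just shown that $a_i+b_i\le1$.

Suppose that $\Gamma$ has a pole of order $h\ge1$ at $\tau$, and write
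$$\Gamma^0=\lim_{\zeta\to\tau}c_\tau^{-h}\Gamma=\sum_{i,l}\gamma_{il}t_it_l^*.$$
Admissibility gives $(\Gamma^0)^*=(-1)^{h+1}\Gamma^0$.

Since $U(\tau)$ and $V(\tau)$ are injective, each entry $\alpha_i\beta_lq_{il}$ in (8) has pole order at most $h$. It can have order $h$ only if $p_i+p'_l\ge h$. Thus $\Gamma^0$ is a sum of outer products of vectors in $\mathcal A_k$ and $\mathcal B_{k'}$ with $k+k'\ge h$.

Consequently, $\gamma_{il}\neq0$ implies $a_i+b_l\ge h$. By the symmetry of $\Gamma^0$, it also implies $a_l+b_i\ge h$. Adding gives
$$2h\le(a_i+b_i)+(a_l+b_l)\le2.$$
So $h=1$, and all these inequalities are equalities. In particular, $t_i$ and $t_l$ lie in the same space $\mathcal E_{\tau,k}$.

It follows that $\Gamma^0$ is a sum of Hermitian matrices with ranges in the spaces $\mathcal E_{\tau,k}$. It is therefore a real combination of matrices $dd^*$. Subtracting the same combination of the $\Gamma_d$ removes the pole at $\tau$ and creates no other pole on $\mathbb T$.

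When all such poles have been removed, each entry $\alpha_i\beta_lq_{il}$ lies in $\mathcal S$. The remainder is then a sum of regular terms. ∎

Put $\sigma(d)=W(1)^*d$ when $\tau=1$, and $\sigma(d)=0$ otherwise. Since $c_1/\kappa\to2$ as $\zeta\to1$,
$$E_{\Gamma_d}(1)=2\sigma(d)\sigma(d)^*.\tag{11}$$
At $\tau=1$, the definitions of $\mathcal L$ and $\mathcal L'$ show that $\alpha_iW^*U_i$ has at most a simple pole and that $\beta_lV_l^*W$ has none. Thus $W(1)^*$ annihilates $\mathcal A_2$ and $\mathcal B_1$. Hence $\sigma$ vanishes on every $\mathcal E_{\tau,k}$ except possibly $\mathcal E_{1,1}$. Set
$$\mathcal V_{\mathbb C}=\sigma(\mathcal E_{1,1}).$$
By Lemma VIII.3, $E_\Gamma(1)$ is Hermitian with range in $\mathcal V_{\mathbb C}$ for every admissible $\Gamma$.

### D. From a trace bound to a matrix identity

Let $\gamma=\operatorname{tr}G_0(1)-\inf_{G\in\mathcal G}\operatorname{tr}G(1)$. This number is finite by Lemma III.4.

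**Lemma VIII.4** [Optimal Weight]. There is $K\in\mathcal R^{r\times m}$ with $\int\operatorname{tr}K^*K\le\gamma$ such that
$$\int K^*(\Gamma+\Gamma^*)K=E_\Gamma(1)\quad\text{for every admissible }\Gamma.\tag{12}$$

*Proof. Step 1: test matrices.* Call an $L_2$ matrix $K$ with $r$ rows a *test matrix* if $K^*\xi\in\mathcal H_2$ and $K^*\eta\in\mathcal H_2^\perp$ for all $\xi\in\mathcal X$ and $\eta\in\mathcal Y$. Equivalently, its columns lie in $\mathcal T=(\zeta\mathcal X+\mathcal Y)^\perp$. For a test matrix and a regular term, both sides of (12) vanish.

For $\Gamma_d$, let $g_k$ be the Fourier coefficients of $K^*(\xi_d-\eta_d)/(\zeta-\tau)\in L_2$. The coefficients of $K^*\chi_d$ are $\tau g_k+g_{k-1}$. Those of $K^*\eta_d$ are $\tau g_k-g_{k-1}$ for $k<0$, and zero for $k\ge0$. By (10) and Parseval's identity,
$$\int K^*(\Gamma_d+\Gamma_d^*)K=2\sum_{k<0}(g_kg_k^*-g_{k-1}g_{k-1}^*)=2\nu_K(d)\nu_K(d)^*,\tag{13}$$
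where
$$\nu_K(d)=g_{-1}=\int K^*\delta_d,\qquad\delta_d=\frac{\zeta(\xi_d-\eta_d)}{\zeta-\tau}\in\mathcal R^r.$$
By (11) and Lemma VIII.3, any test matrix with $\nu_K=\sigma$ satisfies (12).

*Step 2: a scalar certificate.* On the real space of functions $\Xi=\Gamma+\Gamma^*$ with $\Gamma$ admissible, define
$$\ell(\Xi)=\int\operatorname{tr}W^*\Xi W=\operatorname{tr}E_\Gamma(1).$$
The second equality is Lemma III.4 applied to $G_0$ and to $G_0+tE_\Gamma$ for small $t$.

If $\Xi\le\lambda I$ with $\lambda>0$, then $G_0-E_\Gamma/\lambda\in\mathcal G$, so $\ell(\Xi)\le\gamma\lambda$. Hence $\ell$ is dominated by the sublinear functional $\gamma\max\{0,\max_{\mathbb T}\lambda_{\max}(\Xi)\}$.

Extend $\ell$ by Hahn–Banach to all continuous Hermitian matrix functions. The extension is positive, so
$$\ell(\Xi)=\int_{\mathbb T}\operatorname{tr}(\Xi\,d\mu)$$
for a positive matrix measure $\mu$ with $\operatorname{tr}\mu(\mathbb T)\le\gamma$. Let $\Upsilon$ be its density with respect to normalized arc length, and let $\mu_s$ be its singular part.

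*Step 3: the singular part does not contribute.* If $\xi\eta^*$ is a regular term, so is $c\zeta^k\xi\eta^*$ for $c\in\mathbb C$ and $k\ge0$. The measure $\eta^*d\mu\,\xi$ therefore annihilates these powers $\zeta^k$. By F2,
$$\eta^*d\mu_s\,\xi=0,\qquad\eta^*\Upsilon\xi\in\zeta\mathcal H_1.$$
This applies to $\xi_d\eta_d^*$ by (9). So $\mu_s$ contributes nothing to $\ell(\Gamma_d+\Gamma_d^*)$ away from $\tau$. At $\tau$ we obtain $d^*\mu(\{\tau\})d=0$, and hence $\mu(\{\tau\})d=0$. By (10), that point contributes nothing either. Thus
$$\int\operatorname{tr}\big((\Gamma_d+\Gamma_d^*)\Upsilon\big)=2|\sigma(d)|^2.\tag{14}$$

For arbitrary $\xi\in\mathcal X$ and $\eta\in\mathcal Y$, (8) provides a polynomial $\varphi$, with all its zeros on $\mathbb T$, for which $\varphi\xi\eta^*$ is a regular term. The second part of F2 then gives $\int\eta^*\Upsilon\xi=0$.

*Step 4: factoring the density.* By F3, the closure of $\Upsilon^{1/2}\mathcal X$ is $\Theta\mathcal H_2\oplus\Theta_\infty L_2$. By Step 3, it is orthogonal to $\Upsilon^{1/2}\mathcal Y$. Hence $K_0=\Upsilon^{1/2}\Theta$ is a test matrix, and $\Theta_\infty\Upsilon^{1/2}\eta=0$ for $\eta\in\mathcal Y$. Almost everywhere,
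$$\eta^*\Upsilon\xi=\eta^*\Upsilon^{1/2}(\Theta\Theta^*+\Theta_\infty)\Upsilon^{1/2}\xi=\eta^*K_0K_0^*\xi.$$
Comparing (14) with the trace of (13) gives $|\nu_{K_0}(d)|=|\sigma(d)|$ for every $d$.

Both maps therefore vanish on each $\mathcal E_{\tau,k}$ with $(\tau,k)\ne(1,1)$. On $\mathcal E_{1,1}$ both are linear, so there is a constant partial isometry $O$ with $O\nu_{K_0}=\sigma$. Then $K=K_0O^*$ is a test matrix with $\nu_K=\sigma$, and
$$\int\operatorname{tr}K^*K\le\int\operatorname{tr}\Upsilon\le\gamma.$$

*Step 5: rationality.* Let $\mathsf P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$. Project the columns of $K$ onto the finite-dimensional span of the vectors $\mathsf P_{\mathcal T}\delta_d$. This preserves $\nu_K$ and does not increase the norm. It remains to show that $\mathsf P_{\mathcal T}f$ is rational for $f\in\mathcal R^r$.

By F1, applied to $U^*U$ and to the transpose of $V^*V$, the closures of $\zeta\mathcal X$ and $\mathcal Y$ are $\Theta_1\mathcal H_2$ and $\Theta_2\mathcal H_2^\perp$. Here $\Theta_1,\Theta_2$ are over $\mathcal R$ and are isometric on $\mathbb T$. The projections $\mathsf P_1,\mathsf P_2$ onto these spaces map rational functions to rational functions. By F4, $\mathsf P_1\mathsf P_2$ and $\mathsf P_2\mathsf P_1$ have finite rank and rational ranges.

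The sum of the two spaces is thus an orthogonal sum of closed spaces plus a finite-dimensional space, so it is closed. Write $f-\mathsf P_{\mathcal T}f=f_1+f_2$ with $f_i\in\operatorname{im}\mathsf P_i$. Then $f_1=\mathsf P_1f-\mathsf P_1\mathsf P_2f_2$ is rational, and likewise so is $f_2$. ∎

### E. Proof of Theorem IV.1

Let $W^+$ be a rational right inverse of $W$, and set
$$H=W^+K,\qquad X_*=G_0(1)-\int K^*K .$$
By Lemma VIII.2, each $G\in\mathcal G$ equals $G_0+E_\Gamma$ with $\Gamma$ admissible. Equations (7) and (12) give
$$G(1)=X_*+\int H^*\Psi_GH\ \ge\ X_*,$$
which is (3). Moreover, $\operatorname{tr}X_*\ge\operatorname{tr}G_0(1)-\gamma=\inf_{\mathcal G}\operatorname{tr}G(1)$. Along any trace-minimizing sequence, therefore, $G(1)\to X_*$.

Let $\mathcal C$ be the closure of the convex set $\{G(1):G\in\mathcal G\}$. It contains $X_*$, and differences of its elements have range in $\mathcal V_{\mathbb C}$. Hence
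$$\mathcal C\subset X_*+\{S\ge0:\operatorname{im}S\subset\mathcal V_{\mathbb C}\}.$$

For the reverse inclusion, take $d\in\mathcal E_{1,1}$ and $f=\epsilon/(s+\epsilon)$ with $\epsilon>0$. Since $c_1=-1/s$, we have $\operatorname{Re}(fc_1)=|f|^2/\epsilon$. Thus
$$f\Gamma_d+(f\Gamma_d)^*=\frac2\epsilon|f|^2\eta_d\eta_d^*+f\chi_d\eta_d^*+\bar f\eta_d\chi_d^*\ \ge\ -\frac\epsilon2\chi_d\chi_d^* .$$
For any $t>0$, it follows that $G_0+tE_{f\Gamma_d}\in\mathcal G$ when $\epsilon$ is small enough. Its DC gain is $G_0(1)+2t\sigma(d)\sigma(d)^*$. So every $vv^*$ with $v\in\mathcal V_{\mathbb C}$ is a recession direction of the closed convex set $\mathcal C$. The inclusion above is therefore an equality.

The set $\mathcal G$ is invariant under conjugation of coefficients, and so is $\mathcal C$. Hence $X_*$ is real, and $\mathcal V_{\mathbb C}$ is the complexification of a real subspace $\mathcal V$. Averaging a closed loop with its conjugate shows that $\mathcal D$ consists of the real matrices in $\{G(1):G\in\mathcal G\}$. A convex set in finite dimensions contains the relative interior of its closure. This proves (a) and (b).

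For (c), let $G_1$ be an SNI closed loop, and let $X\in X_*+\mathbb S_{++}(\mathcal V)$. For small $t>0$ we can write $X=tG_1(1)+(1-t)X'$ with $X'\in X_*+\mathbb S_{++}(\mathcal V)$. The corresponding convex combination of closed loops is SNI.

Conversely, let $G$ be an SNI closed loop, and suppose that $v^T(G(1)-X_*)v=0$ for some $v\in\mathcal V$. By (3), $Hv\equiv0$. Then $v^T(X-X_*)v=0$ for all $X\in\mathcal D$, and (a) gives $v=0$.

For (d), differences of elements of $\mathcal D$ are symmetric and have the form $(T_2QT_3)(1)$. By (a), the orthogonal projection onto $\mathcal V$ is such a difference. This proves the inclusion.

If $\Psi_G(1)>0$ for some $G\in\mathcal G$, then $W(1)$ is square and invertible by Lemma VIII.1. Given $v=T_2(1)a=T_3(1)^Tb$, put
$$\Gamma=\varphi\kappa(W^*)^{-1}T_2ab^TT_3W^{-1}\in\mathcal N,$$
where the polynomial $\varphi$ has $\varphi(1)=1$ and cancels all poles on $\mathbb T\setminus\{1\}$. The limit of $\Gamma/c_1$ at $1$ is Hermitian, so $\Gamma$ is admissible. Since $E_\Gamma(1)=vv^T$, we get $v\in\mathcal V$. ∎

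### F. Proof of Corollary IV.2

We return to the variable $s$. Fix $S\in\mathbb S_{++}(\mathcal V)$, and choose NI-rendering controllers with DC gains $X_*+S/i$ for $i=1,2,\dots$. Since $\Delta(0)>0$, the function $X\mapsto\lambda_{\max}(X\Delta(0))$ is continuous and monotone. Part (a) now follows from Lemma III.2 and Theorem IV.1(a).

Congruence by $\Delta_0^{1/2}$ in Lemma III.3 shows that a stabilizing controller is robust in the sense of (b) exactly when $G$ is NI and $G(0)<\Delta_0^{-1}$. Theorem IV.1(a) completes the proof. ∎

### G. Proof of Theorem V.1

Define
$$\mathbf P=\begin{bmatrix}S_1&NM\\M^TN^T&S_2\end{bmatrix},\qquad\mathbf c=\begin{bmatrix}N\Pi\\M^TC_1^T\end{bmatrix},$$
and consider the condition
$$\begin{bmatrix}X&\mathbf c^T\\\mathbf c&\mathbf P\end{bmatrix}>0.\tag{15}$$
Taking the Schur complement of $S_2$ shows that $\mathbf P>0$ exactly when $S_1>0$, $S_2>0$ and $\rho(ZP)<1$. In that case $N^T(S_1-NZN^T)^{-1}N=P(I-ZP)^{-1}$, so $\mathbf c^T\mathbf P^{-1}\mathbf c$ is the right side of (6). It therefore suffices to show that $X\in\mathcal D$ implies (15), and that (15) yields the stated controller.

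*Necessity.* Take an NI-rendering controller, and let $G_x$ be the closed-loop transfer matrix from $w$ to $x$. Put
$$h_1=B_0^TN^T(sI+\Lambda^T)^{-1},\qquad h_2=C_0M(\Omega-sI)^{-1}.$$
Write $\equiv$ for equality modulo stable strictly proper matrices. Multiply the state equation by $N(I-B_0C_1)$, which annihilates $B_2$. With (5), this gives
$$h_1^*sG=(\Lambda-sI)^{-1}\Lambda N\Pi-NG_x,\qquad h_1^*G\equiv(\Lambda-sI)^{-1}N\Pi .$$
The closed loop has the solution $x=Me^{\Omega t}$, $w=-C_0Me^{\Omega t}$, $x_k=0$, along which $y=0$. Hence
$$G_xh_2\equiv-M(\Omega-sI)^{-1},\qquad sGh_2\equiv-C_1M\Omega(\Omega-sI)^{-1}.$$

Let $\langle f,g\rangle=\frac1{2\pi}\int_{-\infty}^\infty f^*\Phi_Gg\,d\omega$. On the imaginary axis, $s\Phi_G=G^*-G$ and $|s|^2\Phi_G=sG+(sG)^*$. A product of two strictly proper matrices with all poles in the same open half plane integrates to zero. Evaluating the remaining terms by residues gives
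$$\langle I,I\rangle=G(0),\quad\langle sh_1,I\rangle=N\Pi,\quad\langle I,sh_2\rangle=C_1M,\quad\langle sh_1,sh_2\rangle=NM.$$
In the same way, $\langle sh_1,sh_1\rangle$ and $\langle sh_2,sh_2\rangle$ solve the Lyapunov equations in (4) with right sides
$$\Lambda N\Pi B_0^TN^T+(\cdot)^T=NR_1N^T,\qquad-M^TC_0^TC_1M\Omega+(\cdot)^T=M^TR_2M,$$
where $(\cdot)^T$ is the transpose of the preceding term. They therefore equal $S_1$ and $S_2$. Thus the matrix in (15), with $X=G(0)$, is the Gram matrix of the columns of $[I\ \ sh_1\ \ sh_2]$.

By A1 and the eigenvector test, $(\Lambda,NB_0)$ is controllable and $(C_0M,\Omega)$ is observable. Evaluating at $s=0$ and then separating poles shows that these columns are linearly independent over $\mathbb C$. Since $\omega^2\Phi_G\to R>0$ as $\omega\to\infty$, the rational matrix $\Phi_G\ge0$ is positive definite almost everywhere. Hence (15) holds.

Taking a Schur complement in this Gram matrix also shows that (3) holds with
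$$H=I-s\,[h_1\ \ h_2]\,\mathbf P^{-1}\mathbf c.\tag{16}$$

*Sufficiency.* Assume (15). Then $S_2>0$ and
$$\begin{bmatrix}S_1&N\Pi\\\Pi^TN^T&X\end{bmatrix}>\begin{bmatrix}N\\C_1\end{bmatrix}Z\begin{bmatrix}N\\C_1\end{bmatrix}^T.\tag{17}$$

Complete $M$ to an invertible $\hat M=[M_s\ \ M]$ with $A_w\hat M=\hat M\operatorname{diag}(\Omega_s,\Omega)$, where $\Omega_s$ is Hurwitz. Define $\hat Z$ by
$$\hat M^T\hat Z^{-1}\hat M=\operatorname{diag}(tX_s,\,S_2-\epsilon X_u),$$
where $\Omega_s^TX_s+X_s\Omega_s=-I$ and $\Omega^TX_u+X_u\Omega=I$. In these coordinates, the matrix
$$\Xi_2=\hat Z^{-1}A_w+A_w^T\hat Z^{-1}-R_2$$
has constant off-diagonal blocks. Its diagonal blocks are $-tI$ plus a constant, and $-\epsilon I$. Choose $\epsilon>0$ small and then $t$ large. We obtain $\hat Z>0$ and $\Xi_2<0$, with $\hat Z$ so close to $Z$ that (17) holds for $\hat Z$.

Similarly, extend $N$ to $\hat N=[N_s^T\ \ N^T]^T$ of full row rank $n-m$, with $\hat NA_f=\operatorname{diag}(\Lambda_s,\Lambda)\hat N$ and $\Lambda_s$ Hurwitz. By A5, the rows of $\hat N$ and $C_1$ together form a basis. Define $Y=Y^T$ by
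$$\hat NY\hat N^T=\operatorname{diag}(t'Y_s,\,S_1-\epsilon'Y_u),\qquad\hat NYC_1^T=\hat N\Pi,\qquad C_1YC_1^T=X,$$
where $\Lambda_sY_s+Y_s\Lambda_s^T=-I$ and $\Lambda Y_u+Y_u\Lambda^T=I$. Put $\Xi_1=A_fY+YA_f^T-R_1$. Choose $\epsilon'>0$ small and then $t'$ large. By (17) and the same block argument, $Y>\hat Z$ and $\hat N\Xi_1\hat N^T<0$.

Also $A_fYC_1^T=A_f\Pi$, so (5) gives $\Xi_1C_1^T=0$. Hence $\Xi_1\le0$ and $\ker\Xi_1=\operatorname{im}C_1^T$.

With $\Sigma=\hat Z^{-1}-Y^{-1}>0$, define
$$\begin{aligned}
C_k&=(C_1B_2)^{-1}\big((B_1^T-RB_0^T)Y^{-1}-C_1A\big),\\
L&=(\hat ZA^TC_1^T-B_1-\hat ZC_0^TR)D_{21}^{-1},\qquad B_k=-\Sigma^{-1}\hat Z^{-1}L,\\
A_k&=\Sigma^{-1}\big((A^T-C_0^TRB_0^T)Y^{-1}+\hat Z^{-1}(A+B_2C_k+LC_2)\big).
\end{aligned}\tag{18}$$
By (5), $(A+B_2C_k)YC_1^T=-B_1$.

Put $e=x-x_k$ and $\tilde w=w-B_0^TY^{-1}x_k+C_0e$. Complete the square in $w$ along closed-loop trajectories. The choice of $A_k$ cancels the remaining cross terms between $e$ and $x_k$, leaving
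$$\frac d{dt}\big(x^TY^{-1}x+e^T\Sigma e\big)-2w^T\dot z=x_k^TY^{-1}\Xi_1Y^{-1}x_k+e^T\Xi_2e-\tilde w^TR\tilde w .$$
The right side is nonpositive, and it vanishes exactly when $e=0$ and $x=YC_1^Tw$. We apply this to three kinds of input.

- For $w=0$, it gives a strict Lyapunov inequality. So the controller is stabilizing.
- At the equilibrium for a constant $w$, the left side is zero. So $G(0)=C_1YC_1^T=X$.
- In the complex steady state for $w=w_0e^{j\omega t}$ with $\omega\neq0$, the Hermitian extension of the left side equals $-\omega^2w_0^*\Phi_G(\omega)w_0$. So $\Phi_G\ge0$. If this quantity vanishes, then $j\omega x=(A+B_2C_k)YC_1^Tw+B_1w=0$. This forces $C_1^Tw_0=0$, and hence $w_0=0$.

Thus $G$ is SNI with DC gain $X$. ∎
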